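# Stability and Generalization of Static Prices Learned from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of $m$ goods can solve an allocation linear program on a sample of buyers and post its dual solution as a fixed price list. Known guarantees for this procedure rest on uniform convergence and, for a sample as large as the market, require a supply of each good at least linear in $m$. We remove this requirement by treating the price learner as a minimax learner and studying its stability. Our learner perturbs the supply at random and solves one linear program. If bundles contain at most $k$ units, supply $O(k\epsilon^{-2}\log(m/\epsilon))$ ensures that, with high probability, every buyer can take her favorite bundle, whatever the valuations. For single-minded buyers the same supply gives a $1-O(\epsilon)$ fraction of the optimal welfare, and we prove the corresponding result for unit-demand buyers. These bounds are optimal for constant $k$, up to the $\epsilon$ inside the logarithm. For general packing programs we reduce the dependence on $m$ from linear to $\sqrt m$. Finally, the classical unperturbed learner needs supply $\Omega(m)$ already for $k=2$.

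## 1 Introduction

Many allocation systems run on a single price list. Examples include bid prices for flight legs, hourly rates for computing resources, and Walrasian prices carried over from one market to the next. The prices are computed from past buyers, and each new buyer takes the bundle that she likes best. The prices generalize if these uncoordinated choices respect the supply and produce nearly optimal welfare.

This problem has been studied as one-time learning in online linear programming (Devanur and Hayes, 2009; Feldman et al., 2010; Agrawal et al., 2014; Molinaro and Ravi, 2014) and as the generalization of Walrasian prices (Hsu et al., 2016). These analyses control all price vectors at once, so they need supply at least linear in the number $m$ of goods. Algorithms that may revise their prices or decisions need only logarithmic supply (Kesselheim et al., 2014; Gupta and Molinaro, 2016). This leaves a basic question open: *can one fixed price vector, learned from a sample, coordinate a market whose supply is only logarithmic in the number of goods?*

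We approach it through the stability of minimax learners, a topic studied by Lei et al. (2021). Their analysis follows the primal and dual outputs together across neighboring samples. An exchange of sample points then controls the best response to the learned variable, without any dependence on the dimension. Prices are the dual part of an empirical saddle point and demand is the best response to them, so our problem has a similar structure. However, their control of the best response needs strong concavity, whereas our Lagrangian is bilinear and demand is discontinuous. We therefore need a different stability measure. Table 1 lists the results, and our contributions are as follows.

1. We introduce a primal-dual stability measure that compares the demand at the learned prices with the primal solution on an enlarged sample. It implies high-probability bounds on demand and bounds in expectation on welfare.

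2. We show that an empirical saddle point with randomly perturbed supply is stable. This answers the question affirmatively for bundles of bounded size. It also gives, to our knowledge, the first bound sublinear in $m$ for one-time learning in general packing programs.

3. We show that perturbation is unnecessary for unit-demand buyers, while the unperturbed learner fails for bundles of two goods. We also prove a lower bound for all learners.

We do not determine the optimal dependence on the bundle size. For general menus, our multiplicative welfare bound also needs either a bounded ratio between the values within a menu or supply $m/\epsilon$.

Section 2 formulates the problem and Section 3 connects stability to generalization. Section 4 treats perturbed saddle points, and Section 5 treats unperturbed prices and lower bounds. All proofs are in the appendix.

| Reference | Buyers | Sufficient $b$, up to constants |
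|---|---|---|
| Agrawal et al. (2014) | single-minded | $m\log(M/\epsilon)/\epsilon^2$ |
| Molinaro and Ravi (2014) | single-minded | $m^2\log(m/\epsilon)/\epsilon^2$ |
| Theorem 3(b) | single-minded, size $k$ | $k\log(m/\epsilon)/\epsilon^2$ |
| Theorem 4 | single-minded | $\sqrt m\log(mM/\epsilon)/\epsilon^2$ |
| Theorem 5 | unit-demand | $\log(m/\epsilon)/\epsilon^2$ |
| Theorem 3(c) | any menus, size $k$ | $k\log(m/\epsilon)/\epsilon^2+m/\epsilon$ |
| Theorem 3(d) | any menus, size $k$, bounded values, additive error | $k\log(m/\epsilon)/\epsilon^2$ |

*Table 1: Summary of results. Here $M$ is the total number of buyers and $b$ is the supply scaled to the sample size. The first two rows sample an $\epsilon$ fraction of the buyers.*

### 1.1 Related Work

We first review allocation from samples. Hsu et al. (2016) proved uniform convergence over prices, with sample complexity linear in $m$ for demand and quadratic in $m$ for welfare. For independent, non-identical buyers, Ghuge et al. (2025) obtained polylogarithmic supply from one sample per buyer, using prices that change over time. Faw et al. (2026) improved the supply to $O(\epsilon^{-2}\log(m/\epsilon))$ for general online algorithms. Teng and Wang (2026) study anonymous pricing in that model. We know their work only through the account in Feng et al. (2026) and do not compare with it in detail.

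We now turn to stability. Its connection to generalization was developed by Bousquet and Elisseeff (2002), and studied for saddle points by Zhang et al. (2021) and Lei et al. (2021). Perturbing the supply adds a random linear term to the dual objective. Absorbing a data point into such a term is the idea behind following the perturbed leader (Kalai and Vempala, 2005) and objective perturbation (Chaudhuri et al., 2011). The privacy analysis of the latter needs smoothness and strong convexity, which our one-sided comparison avoids. Deriving tail bounds from a multiplicative stability property through moments follows Dwork et al. (2015). A $\sqrt m$ supply bound also appears in jointly private packing (Huang and Zhu, 2018), where allocations depend on a whole sequence of price vectors.

## 2 Problem Formulation

A buyer $z$ has a finite menu of options. Option $o$ has a value $v_o\ge0$ and a bundle $a_o\in[0,1]^m$. Every menu contains the empty option $\varnothing$, whose value and bundle are zero. Let $\bar v_z$ be the largest value in the menu of $z$.

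The population $Z$ consists of $M=n+N$ arbitrary buyers, where $1\le n\le N$. The learner sees a uniformly random subset $S$ of size $n$ and posts prices to the market $Z\setminus S$. Conditioning on the unordered population shows that this model includes i.i.d. buyers. Each good has supply $B\le N$; for larger supply, zero prices are optimal. Unequal supplies reduce to this case by rescaling goods, with $B$ the smallest supply. We write
$$b=nB/N$$
for the supply scaled to the sample size.

For a distribution $x_z$ on the menu of $z$, let $v(x_z)$ and $a(x_z)$ be the mean value and mean bundle. For $U\subseteq Z$ and $c\in\mathbb R^m_+$, define
$$W(U,c)=\max\Big\{\sum_{z\in U}v(x_z):\ \sum_{z\in U}a(x_z)\le c\Big\}.\tag{2.1}$$
This is the value of the minimax problem
$$\min_{p\ge0}\max_x\ \sum_{z\in U}\big(v(x_z)-\langle p,a(x_z)\rangle\big)+\langle p,c\rangle.\tag{2.2}$$

**Definition 1 (Demand).** An option of $z$ is *demanded at $p$* if it attains $u_z(p)=\max_o(v_o-\langle p,a_o\rangle)$. Each market buyer chooses a demanded option $o(z)$, breaking ties arbitrarily. The total demand and total value are
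$$D=\sum_{z\notin S}a_{o(z)},\qquad V=\sum_{z\notin S}v_{o(z)}.$$

A pair $(x,p)$ is a saddle point of (2.2) if and only if $x$ is feasible, each $x_z$ is supported on options demanded at $p$, and each good with a positive price is fully used.

**Definition 2 (Welfare).** Let $\mathcal F$ be the event $D\le B\mathbf 1$, and define
$$\mathrm{Wel}=\mathbb E[V\,\mathbb I_{\mathcal F}],\qquad \mathrm{OPT}=\frac NM\,W\Big(Z,\frac MNB\mathbf 1\Big).$$

On $\mathcal F$ all choices can be honored. Thus $\mathrm{Wel}$ is a lower bound on the expected welfare for every arrival order. The benchmark $\mathrm{OPT}$ is at least the expected hindsight optimum $\mathbb E[W(Z\setminus S,B\mathbf 1)]$, as one sees by averaging each buyer's hindsight allocation conditional on $z\notin S$. Since $M\le2N$, we also have
$$W(Z,B\mathbf 1)\le2\,\mathrm{OPT}.\tag{2.3}$$

Prices cannot separate identical buyers, so a general-position assumption is standard (Devanur and Hayes, 2009; Agrawal et al., 2014; Hsu et al., 2016). We impose the following one throughout.

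**Assumption 1.** For every $U\subseteq Z$ and $c\ge0$, problem (2.1) has a unique maximizer.

This holds almost surely after independent, arbitrarily small, continuous perturbations of the values of the nonempty options. Indeed, the edges of the feasible polytopes have finitely many possible directions as $c$ varies, and almost surely none is orthogonal to the objective.

### 2.1 Motivating Examples

**Packing programs.** A *single-minded* buyer has one nonempty option. This is the model of online packing and network revenue management, where an itinerary uses a few of many flight legs.

**Matching markets.** A *unit-demand* buyer has nonempty options whose bundles are coordinate vectors $e_j$.

**Combinatorial markets.** General menus describe both substitutes and complements. We say that the menus have *spread* at most $H\ge1$ if $\bar v_z\le Hv_o$ for every nonempty option $o$ of every buyer $z$. This does not restrict how values vary between buyers. Single-minded buyers have spread one.

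## 3 Connecting Stability and Generalization

A learner uses a random seed, independent of the sample, to map each $U\subseteq Z$ to an allocation $x(U)$ and prices $p(U)$. Only $p(S)$ is posted. For a profile of options $\mathbf o=(o_z)_{z\in T}$, let $|\mathbf o|$ count its nonempty options.

**Definition 3 (Primal-Dual Stability).** A learner is *$(\gamma,r,\eta)$-stable* if there is a set $\Gamma$ of seeds, of probability at least $1-\eta$, with the following property. For all disjoint $U,T\subseteq Z$ with $|T|\le r$ and every profile $\mathbf o$ on $T$,
$$\Pr\big[\Gamma,\ o_z\text{ is demanded at }p(U)\ \forall z\in T\big]\le e^{\gamma|\mathbf o|}\Pr\big[x_z(U\cup T)=o_z\ \forall z\in T\big].$$

Let $S^+$ be a uniformly random subset of $Z$ of size $n+1$. The learner's empirical value, scaled to the market, is
$$\widehat V=\frac N{n+1}\,\mathbb E\sum_{z\in S^+}v\big(x_z(S^+)\big).$$
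The following theorem is proved in Appendix A. Part (a) controls demand and Part (b) controls value.

**Theorem 1.** *Let the learner be $(\gamma,r,\eta)$-stable for an integer $r\ge1$.*

*(a) If $\mathbb E\big[\big(\sum_{z\in U}a_j(x_z(U))\big)^r\big]\le b_1^r$ for every $U$, then*
$$\mathbb E\big[\mathbb I_\Gamma\,(D_j-r)_+^r\big]\le\big(e^\gamma b_1N/n\big)^r.$$

*(b) The total value satisfies*
$$\mathbb E[V\mathbb I_\Gamma]\ge\widehat V-\gamma\,\mathbb E\Big[\mathbb I_\Gamma\sum_{z\notin S:\,o(z)\ne\varnothing}\bar v_z\Big]-\eta\,\frac NM\sum_{z\in Z}\bar v_z.$$

**Remark 1.** Theorem 1 plays the role of Theorem 1 in Lei et al. (2021), and its proof uses the same exchange of training and test points. Their argument stability bounds the distance between two outputs. That would not suffice here, because an arbitrarily small price change can alter every buyer's choice.

**Remark 2.** The comparison in Definition 3 is multiplicative. This matters when each good interests only a small fraction of the buyers, since the error in Part (a) then scales with the supply of that good. The comparison is also one-sided, which allows the allocation on $U\cup T$ to be fractional.

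## 4 Perturbed Empirical Saddle Points

Fix $0<\epsilon\le1/20$ and $\delta,\gamma\in(0,\epsilon]$. Our learner draws a noise vector $\zeta\in\mathbb R^m$ and sets
$$c=(1-4\epsilon)b\,\mathbf 1+\zeta.\tag{4.1}$$
It withdraws each good with $c_j\le0$ by giving it an infinite price, with the convention $\infty\cdot0=0$. On the remaining goods it computes a saddle point $(x(U,c),p(U,c))$ of (2.2), using any fixed measurable rule to select the prices. The distribution of $c$ is the same for all $U$.

### 4.1 Stability Bounds

We consider Laplace and Gaussian noise. The proof is given in Appendix B.

**Theorem 2.** *(a) Suppose that $\|a_o\|_1\le k$ for all options, where $k\ge1$. Let the $\zeta_j$ be independent Laplace variables of scale $\sigma=k/\gamma$. Then the learner is $(\gamma,r,0)$-stable for every $r$.*

*(b) Suppose that each menu has at most $K$ options. Let $\Sigma$ be positive definite with $\Sigma_{jj}\le1$, and suppose that $a_o^\top\Sigma^{-1}a_o\le R^2$ for all options, where $R\ge1$. Let $\zeta\sim\mathcal N(0,\sigma^2\Sigma)$ with $\sigma=3R\sqrt L/\gamma$ and $L\ge1$. Then the learner is $(\gamma,r,MKe^{-2L})$-stable for every $r\le6L/\gamma$.*

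**Remark 3.** Suppose that we add some buyers together with exactly the goods that they demand. The old prices then remain equilibrium prices. Adding buyers therefore amounts to translating the supply, and the noise density changes little under this translation.

### 4.2 Market Guarantees

Combining Theorems 1 and 2 gives our main results, which are proved in Appendix C.

**Theorem 3 (Small bundles).** *In the setting of Theorem 2(a), suppose that*
$$b\ge\frac{5k\ln(m/\delta)}{\epsilon\gamma}.$$

*(a) We have $\Pr[\mathcal F]\ge1-\delta$.*

*(b) If the menus have spread at most $H$ and $\gamma\le\epsilon/H$, then $\mathrm{Wel}\ge(1-15\epsilon)\mathrm{OPT}$.*

*(c) If $b\ge m/\epsilon$, then $\mathrm{Wel}\ge(1-15\epsilon)\mathrm{OPT}$ for arbitrary values.*

*(d) If all values lie in $[0,1]$, then $\mathrm{Wel}\ge(1-12\epsilon)\mathrm{OPT}-\gamma N$.*

**Remark 4.** The supply condition depends on neither the menu size nor, for a given ratio $n/N$, the number of buyers. For $n=N$ and $\gamma=\epsilon$, it reads $B\ge5k\epsilon^{-2}\ln(m/\delta)$. Even for $k=m$, Part (c) gives a multiplicative welfare guarantee with supply nearly linear in $m$ and no bound on the values.

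**Theorem 4 (Short menus).** *In the setting of Theorem 2(b), take $L=\ln(mMK/\delta)$. Suppose that the menus have spread at most $H$, that $\gamma=\epsilon/H$, and that*
$$b\ge6RHL/\epsilon^2.$$
*Then $\Pr[\mathcal F]\ge1-\delta$ and $\mathrm{Wel}\ge(1-15\epsilon)\mathrm{OPT}$.*

**Remark 5.** One can always take $\Sigma=I$ and $R=\sqrt m$. Consider online packing with $M$ requests in random order. Use the first $\lceil\epsilon M\rceil$ requests as the sample and post fixed prices afterwards, so that $b\ge\epsilon B$. Theorems 3 and 4 give competitive ratio $1-O(\epsilon)$ once
$$B\gtrsim\epsilon^{-3}\min\big\{k\log(m/\epsilon),\ \sqrt m\log(mM/\epsilon)\big\}.$$
The one-time learning bound of Agrawal et al. (2014) is $\epsilon^{-3}m\log(M/\epsilon)$.

**Remark 6.** Correlated noise can handle large structured bundles. Let the goods be $m=2^{\ell-1}$ time slots and let the bundles be intervals. As in private counting (Dwork et al., 2010), take $\Sigma=\ell^{-1}\sum_I\mathbf 1_I\mathbf 1_I^\top$, summing over dyadic intervals. Each interval is a disjoint union of at most $2\ell$ dyadic ones, so $R=\sqrt2\,\ell$ is admissible. Hence polylogarithmic supply suffices for single-minded bookings of any length.

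## 5 Unperturbed Prices and Lower Bounds

For unit-demand buyers, exact Walrasian prices generalize without noise and without any condition on the values. The proof is given in Appendix D.

**Theorem 5 (Matching markets).** *Suppose that all buyers are unit-demand and $b\ge5\epsilon^{-2}\ln(m/\delta)$. Let $c=\lfloor(1-4\epsilon)b\rfloor\mathbf 1$ and post the prices*
$$p_j=W(S,c)-W(S,c-e_j).$$
*Then $\Pr[\mathcal F]\ge1-\delta$ and $\mathrm{Wel}\ge(1-11\epsilon)\mathrm{OPT}$.*

The next theorem, proved in Appendix E, shows that this fails for bundles of two goods. It also bounds what any learner can achieve.

**Theorem 6 (Lower bounds).** *Let $B$ be a positive integer.*

*(a) Let $m\ge32B+1$ and $0<c_0\le B$. Consider any learner that posts an optimal dual solution of $W(S,c_0\mathbf 1)$. There is a population of single-minded buyers with $k=2$ and $n=N$ for which $\Pr[\mathcal F]\le3e^{-B/4}$.*

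*(b) Let $m$ exceed an absolute constant, let $B\ge\ln m$, and let $n\le N=4mB$. For every learner, there is a population in which each buyer wants a single good and*
$$\mathrm{Wel}\le\Big(1-\frac1{50}\sqrt{\frac{\ln m}{B}}\Big)\mathrm{OPT}.$$

**Remark 7.** By Part (a), no sharper analysis of the classical learner can remove its linear dependence on $m$. By Part (b), when $n=N$ and $k,H$ are constant, Theorems 3(b) and 5 are optimal for the criterion $\mathrm{Wel}$, up to constants and the replacement of $\ln m$ by $\ln(m/\epsilon)$.

## 6 Conclusion

We analyzed learned prices through the stability of an empirical saddle point. For bundles of bounded size, one price vector coordinates a market with logarithmic supply, and one perturbed linear program finds it.

Three questions remain. The first is whether every learner needs a polynomial dependence on the bundle size. The second is whether the spread can be removed from Theorem 3(b). The third is whether similar guarantees hold for non-identical buyers with exactly one sample each.

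## References

- S. Agrawal, Z. Wang, Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- N. Devanur, T. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. *EC*, 2009.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- M. Faw, S. Singla, Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.
- J. Feldman, M. Henzinger, N. Korula, V. Mirrokni, C. Stein. Online stochastic packing appl&#105;ed to display ad allocation. *ESA*, 2010.
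- Y. Feng, J. Jiang, Y. Wang. Non-stationary online resource allocation: learning from a single sample. arXiv:2602.18114, 2026.
- R. Ghuge, S. Singla, Y. Wang. Single-sample and robust online resource allocation. *STOC*, 2025.
- A. Gupta, M. Molinaro. How the experts algorithm can help solve LPs online. *Math. Oper. Res.*, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- J. Hsu, J. Morgenstern, R. Rogers, A. Roth, R. Vohra. Do prices coordinate markets? *STOC*, 2016.
- Z. Huang, X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. *SODA*, 2018.
- K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *STOC*, 2014.
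- P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
- Y. Lei, Z. Yang, T. Yang, Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.
- H. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *J. Polit. Econ.*, 1983.
- M. Molinaro, R. Ravi. The geometry of online packing linear programs. *Math. Oper. Res.*, 2014.
- Teng and Wang, 2026, as cited in Feng et al. (2026).
- J. Zhang, M. Hong, M. Wang, S. Zhang. Generalization bounds for stochastic saddle point problems. *AISTATS*, 2021.

# Appendix

## A Proof of Theorem 1

### A.1 Proof of Part (a)

For numbers $y_i\in[0,1]$ with sum $s$, summing over one index at a time gives
$$(s-r)_+^r\le\sum_{i_1,\dots,i_r\text{ distinct}}y_{i_1}\cdots y_{i_r}\le s^r.\tag{A.1}$$
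The claim is trivial if $r>N$. Otherwise, let $T$ be a uniformly random $r$-subset of the market. The first inequality in (A.1) gives
$$\mathbb E\big[\mathbb I_\Gamma(D_j-r)_+^r\big]\le N^r\,\mathbb E\Big[\mathbb I_\Gamma\prod_{z\in T}a_{o(z),j}\Big].\tag{A.2}$$

Condition on $S$ and $T$. Multiply the inequality of Definition 3 by $\prod_{z\in T}a_{o_z,j}$ and sum over profiles. The events on its right-hand side are disjoint, so
$$\mathbb E\Big[\mathbb I_\Gamma\prod_{z\in T}a_{o(z),j}\Big]\le e^{\gamma r}\,\mathbb E\prod_{z\in T}a_j\big(x_z(S\cup T)\big).$$

Given $U=S\cup T$ and the seed, $T$ is a uniformly random $r$-subset of $U$. The set $U$ has at least $n^r$ ordered $r$-tuples of distinct elements. The second inequality in (A.1) therefore gives
$$\mathbb E\prod_{z\in T}a_j\big(x_z(U)\big)\le n^{-r}\,\mathbb E\Big[\Big(\sum_{z\in U}a_j(x_z(U))\Big)^r\Big]\le(b_1/n)^r.\tag{A.3}$$
Combining the last three displays proves Part (a). ∎

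### A.2 Proof of Part (b)

Fix $S$ and $z\notin S$, and put $\mu_o=\Pr[\Gamma,\ o(z)=o]$. Stability shows that $x_z(S\cup\{z\})=o$ has probability at least $(1-\gamma)\mu_o$ for nonempty $o$, and at least $\mu_o$ for $o=\varnothing$. Since $\bar v_z-v(x_z)$ is always nonnegative,
$$\bar v_z-\mathbb E\,v\big(x_z(S\cup\{z\})\big)\ge\sum_o\mu_o(\bar v_z-v_o)-\gamma\bar v_z\sum_{o\ne\varnothing}\mu_o.$$
Using $\sum_o\mu_o\ge1-\eta$, we obtain
$$\sum_o\mu_ov_o\ge\mathbb E\,v\big(x_z(S\cup\{z\})\big)-\gamma\bar v_z\sum_{o\ne\varnothing}\mu_o-\eta\bar v_z.$$
Now average over $S$ and a uniformly random $z\notin S$, and multiply by $N$. The buyer $z$ is uniform on $Z$. Given $S^+=S\cup\{z\}$, she is uniform on $S^+$, so the first term on the right becomes $\widehat V$. ∎

## B Proof of Theorem 2

**Lemma B.1.** *Let $U$ and $T$ be disjoint, and let $p$ be any optimal prices for $(U,c)$. Suppose that $o_z$ is demanded at $p$ for each $z\in T$, and put $A=\sum_{z\in T}a_{o_z}$. Then $x_z(U\cup T,c+A)=o_z$ for all $z\in T$.*

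*Proof.* A demanded option uses no withdrawn good, so $c$ and $c+A$ withdraw the same goods. Extend $x(U,c)$ by giving $o_z$ to each $z\in T$. Every buyer then receives only options demanded at $p$. Consumption and supply both increase by $A$, so the slack of each good is unchanged. The extended allocation and $p$ thus form a saddle point for $(U\cup T,c+A)$. Assumption 1 identifies this allocation with $x(U\cup T,c+A)$. ∎

We now prove the theorem. Let $\varphi$ be the density of $c$. Fix $U$, $T$ and $\mathbf o$, which fixes $A$. It suffices to show that
$$\varphi(c)\le e^{\gamma|\mathbf o|}\varphi(c+A)\qquad\text{for }c\in\Gamma.\tag{B.1}$$
Indeed, let $C$ be the set of $c\in\Gamma$ for which $\mathbf o$ is demanded at $p(U,c)$. Then (B.1) gives $\Pr[c\in C]\le e^{\gamma|\mathbf o|}\Pr[c\in C+A]$. By Lemma B.1, every supply in $C+A$ makes the allocation on $U\cup T$ assign $\mathbf o$ to $T$.

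For Part (a), take $\Gamma=\mathbb R^m$. Then
$$\ln\frac{\varphi(c)}{\varphi(c+A)}\le\frac{\|A\|_1}{\sigma}\le\gamma|\mathbf o|.$$

For Part (b), let $\Gamma$ be the event that $\zeta^\top\Sigma^{-1}a_o\le2\sigma R\sqrt L$ for every option in the population. Each of these centered Gaussian variables has variance at most $\sigma^2R^2$. Hence $\Pr[\Gamma^c]\le MKe^{-2L}$. On $\Gamma$,
$$\ln\frac{\varphi(c)}{\varphi(c+A)}=\frac{\zeta^\top\Sigma^{-1}A}{\sigma^2}+\frac{A^\top\Sigma^{-1}A}{2\sigma^2}\le|\mathbf o|\Big(\frac{2\gamma}3+\frac{r\gamma^2}{18L}\Big)\le\gamma|\mathbf o|.$$
This proves (B.1) in both cases. ∎

## C Proofs of Theorems 3 and 4

### C.1 Two Lemmas

In this subsection we assume
$$me^{-L}\le\epsilon,\qquad b\ge5L/\epsilon^2,\qquad r=\lceil L/\epsilon\rceil.\tag{C.1}$$
These conditions imply $1\le r\le2L/\epsilon\le\epsilon b\le\epsilon B$. The first lemma converts a moment bound into a bound on the overflow.

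**Lemma C.1.** *Suppose that $\mathbb E[\mathbb I_\Gamma(D_j-r)_+^r]\le(e^{-\epsilon}(1-\epsilon)B)^r$ for all $j$. Then*
$$\Pr[\Gamma\setminus\mathcal F]\le me^{-L},\qquad \mathrm{Wel}\ge\mathbb E[V\mathbb I_\Gamma]-2\epsilon\,\mathrm{OPT}.$$

*Proof.* Put $Y=\sum_j(D_j/B)\,\mathbb I_{[D_j>B]}$. If $D_j>B$, then
$$\frac{D_j}B\le\frac{D_j-r}{B-r}\le\Big(\frac{D_j-r}{B-r}\Big)^r.$$
Since $B-r\ge(1-\epsilon)B$, we get $\mathbb E[Y\mathbb I_\Gamma]\le me^{-\epsilon r}\le me^{-L}$. Outside $\mathcal F$ we have $Y\ge\|D\|_\infty/B>1$, which proves the first claim.

Outside $\mathcal F$, scaling all choices by $1/Y$ gives a feasible allocation. Thus $V\le2Y\,\mathrm{OPT}$ by (2.3), and the second claim follows. ∎

The second lemma shows that the sample retains almost its full share of the optimum.

**Lemma C.2.** *We have*
$$\frac N{n+1}\,\mathbb E\,W\big(S^+,(1-5\epsilon)b\mathbf 1\big)\ge(1-9\epsilon)\mathrm{OPT}.$$

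*Proof.* Let $x^*$ attain $W(Z,(M/N)B\mathbf 1)$, and write $S^+=S\cup\{z\}$ with $z$ uniform outside $S$. Under $x^*$, the expected consumption of each good by $S$ is at most $b$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963, Theorem 4). Hence the probability that some consumption exceeds $(1+\epsilon)b$ is at most $me^{-\epsilon^2b/3}\le\epsilon$.

Conditioning on $z$ amounts to conditioning $S$ on an event of probability $N/M\ge1/2$. Let $\mathcal E$ be the event that $S^+$ consumes at most $(1+2\epsilon)b$ of every good under $x^*$. Since $\epsilon b\ge1$, we have $\Pr[\mathcal E\mid z]\ge1-2\epsilon$.

On $\mathcal E$, scaling $x^*$ by $\theta=(1-5\epsilon)/(1+2\epsilon)\ge1-7\epsilon$ makes it feasible on $S^+$. The event $\mathcal E$ depends only on the set $S^+$. By symmetry, the left-hand side of the lemma is therefore at least
$$N\theta\,\mathbb E\big[\mathbb I_{\mathcal E}\,v(x_z^*)\big]\ge\theta(1-2\epsilon)\mathrm{OPT}.\qquad∎$$

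### C.2 Estimates Common to Both Theorems

Take $L=\ln(m/\delta)$ in Theorem 3, and keep the stated $L$ in Theorem 4. With $r=\lceil L/\epsilon\rceil$, condition (C.1) holds and Theorem 2 applies. Put $c_0=(1-4\epsilon)b\ge0.8b$. We claim that
$$\mathbb E\,e^{r\zeta_j/c_0}\le e^{\epsilon r},\qquad\Pr[\zeta_j<-\epsilon b]\le e^{-L}.\tag{C.2}$$

In the Laplace case $b\ge5\sigma L/\epsilon$, so $r\sigma/c_0\le1/2$. The expectation equals $(1-(r\sigma/c_0)^2)^{-1}\le4/3\le e^{\epsilon r}$, and the probability is at most $e^{-5L}$.

In the Gaussian case $b\ge2\sigma\sqrt L/\epsilon$. The logarithm of the expectation is at most $r^2\sigma^2/(2c_0^2)\le\epsilon r$, and the probability is at most $e^{-2L}$. This proves (C.2).

Every allocation of the learner consumes at most $(c_j)_+\le c_0e^{\zeta_j/c_0}$ of good $j$. So Theorem 1(a) applies with $b_1=e^\epsilon c_0$. Moreover,
$$e^\gamma b_1N/n\le e^{2\epsilon}(1-3\epsilon)(1-\epsilon)B\le e^{-\epsilon}(1-\epsilon)B.$$
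Lemma C.1 now gives
$$\Pr[\mathcal F^c]\le me^{-L}+\eta,\qquad\mathrm{Wel}\ge\mathbb E[V\mathbb I_\Gamma]-2\epsilon\,\mathrm{OPT}.\tag{C.3}$$

The event $\mathcal G=\{c\ge(1-5\epsilon)b\mathbf 1\}$ is independent of the sample and has probability at least $1-\epsilon$. By Lemma C.2,
$$\widehat V\ge\frac N{n+1}\,\mathbb E\big[\mathbb I_{\mathcal G}W(S^+,c)\big]\ge(1-10\epsilon)\mathrm{OPT}.\tag{C.4}$$

### C.3 Proof of Theorem 3

Here $\eta=0$ and $\Gamma$ always holds. Part (a) is the first inequality in (C.3).

For Part (b), Theorem 1(b) and the spread condition give $(1+\epsilon)\mathbb EV\ge\widehat V$. By (C.3) and (C.4), $\mathrm{Wel}\ge(1-13\epsilon)\mathrm{OPT}$.

For Part (d), Theorem 1(b) gives $\mathbb EV\ge\widehat V-\gamma N$, and the same two inequalities finish the proof.

For Part (c), we compare utilities and payments separately. Fix $S$ and $z\notin S$, let $S^+=S\cup\{z\}$, and write $p(c)=p(S,c)$ and $p^+(c)=p(S^+,c)$.

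*Utilities.* On the goods that are not withdrawn, $p(c)$ minimizes $\Lambda(p)=\sum_{y\in S}u_y(p)+\langle p,c\rangle$, while $p^+(c)$ minimizes $\Lambda+u_z$. Comparing the two optimality conditions gives
$$u_z(p(c))\ge u_z(p^+(c)).\tag{C.5}$$

*Payments.* Call $c$ *regular* if it has no zero coordinate and the optimal value for $S$ is locally affine in the positive coordinates of $c$. Almost every $c$ is regular, because this value is piecewise affine. At a regular $c$, the optimal prices are unique and equal to the gradient.

At a regular $c$, buyer $z$ also has a unique demanded option. Suppose that both $o$ and $o'$ were demanded. For small $t\ge0$, give her the mixture $(1-t)o+to'$ and allocate the supply $c+t(a_o-a_{o'})$ optimally to $S$. The total value does not depend on $t$. At $t=0$ it is optimal for $(S^+,c+a_o)$ by Lemma B.1. This contradicts Assumption 1.

Call $x_z$ *pure* if it is a single option. Suppose that $x_z(S^+,c')=o$ and that $c=c'-a_o$ is regular. Feasibility and regularity give $c_j>0$ whenever $a_{o,j}>0$, so $c$ and $c'$ withdraw the same goods. Removing $z$ and her bundle leaves a saddle point for $(S,c)$. Hence $p(c)=p^+(c')$, and $z$ chooses $o$ at these prices. The Laplace density satisfies $\varphi(c'-a_o)\ge e^{-\gamma}\varphi(c')$. Integrating and summing over $o$ gives
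$$\mathbb E\langle p,a_{o(z)}\rangle\ge e^{-\gamma}\,\mathbb E\big[\langle p^+,a(x_z)\rangle\,\mathbb I_{[x_z\text{ pure}]}\big],\tag{C.6}$$
where $x=x(S^+,c)$.

*Combining the two.* Value is utility plus payment, and both are nonnegative. Adding (C.5) and (C.6) and averaging as in Appendix A.2 yields
$$\mathbb EV\ge e^{-\gamma}\frac N{n+1}\,\mathbb EX,\qquad X=\sum_{y\in S^+}\Big(u_y(p^+)+\langle p^+,a(x_y)\rangle\,\mathbb I_{[x_y\text{ pure}]}\Big)\ge0.$$

The unique optimum of (2.1) is a vertex, so it has at most $n+1+m$ nonzero coordinates. Thus at most $m$ buyers are not pure, and each of them pays at most $\|p^+\|_1$. On $\mathcal G$, strong duality gives $W(S^+,c)\ge\langle p^+,c\rangle\ge\frac34b\|p^+\|_1$. Since $m\le\epsilon b$, on $\mathcal G$ we have
$$X\ge W(S^+,c)-m\|p^+\|_1\ge\big(1-\tfrac43\epsilon\big)W(S^+,c).$$
By (C.4), $\mathbb EV\ge(1-13\epsilon)\mathrm{OPT}$. Then (C.3) proves Part (c). ∎

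### C.4 Proof of Theorem 4

We have $me^{-L}\le\delta/2$ and $\eta=MKe^{-2L}\le\delta\epsilon/N$. Hence (C.3) gives $\Pr[\mathcal F]\ge1-\delta$.

Giving each buyer a fraction $B/N$ of her most valuable option is feasible for the supply $(M/N)B\mathbf 1$. Therefore
$$\frac NM\sum_{z\in Z}\bar v_z\le\frac NB\,\mathrm{OPT}\le N\,\mathrm{OPT}.$$
Theorem 1(b) now gives $(1+\epsilon)\mathbb E[V\mathbb I_\Gamma]\ge\widehat V-\epsilon\,\mathrm{OPT}$. By (C.3) and (C.4), $\mathrm{Wel}\ge(1-14\epsilon)\mathrm{OPT}$. ∎

## D Proof of Theorem 5

We use two classical facts about assignment markets with integer supply. Problem (2.1) has an integral optimum, and the marginal contributions of the objects form an optimal dual solution (Leonard, 1983). Thus the posted prices are optimal for $(S,c)$. Condition (C.1) holds with $L=\ln(m/\delta)$.

Suppose that all members of an $r$-subset $T$ of the market choose good $j$. By Lemma B.1, all of them receive $j$ in $x(S\cup T,c+re_j)$. This allocation depends only on the set $S\cup T$, and it consumes at most $c_j+r\le(1-3\epsilon)b$ of good $j$. The calculations (A.2) and (A.3) therefore give
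$$\mathbb E\big[(D_j-r)_+^r\big]\le\big((1-3\epsilon)B\big)^r\le\big(e^{-\epsilon}(1-\epsilon)B\big)^r.$$
So Lemma C.1 applies with $\Gamma$ the sure event, and $\Pr[\mathcal F]\ge1-\delta$.

For $z\notin S$, integrality gives
$$W(S\cup\{z\},c)=\max_o\big(v_o+W(S,c-a_o)\big)=W(S,c)+u_z(p).$$
Hence her chosen option extends to an optimal allocation on $S\cup\{z\}$. By Assumption 1, it equals $x_z(S\cup\{z\},c)$. Symmetry and Lemma C.2 yield
$$\mathbb EV=\frac N{n+1}\,\mathbb E\,W(S^+,c)\ge(1-9\epsilon)\mathrm{OPT}.$$
Lemma C.1 completes the proof. ∎

## E Proof of Theorem 6

### E.1 Proof of Part (a)

Use one hub good and $h=16B$ disjoint pairs of other goods. For each pair, create two kinds of buyers:

- $Q$ *pair buyers*, each wanting both goods of the pair, with values in $[3,3.1]$;
- one *link buyer*, wanting the hub and one good of the pair chosen by a fair coin, with value in $[2,2.1]$.

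Fix generic values, so that Assumption 1 holds for all coin outcomes. Let $n=N$. Take $Q$ so large that, with probability at least $1-e^{-B}$, the sample contains more than $B$ pair buyers of every pair.

On this event, the sample optimum gives no weight to a link buyer, because moving that weight to her pair's buyers is feasible and increases the value. The hub is therefore unused and has price zero. In each pair some pair buyer is served, so the two prices sum to at most $3.1$. At least one good of each pair then costs less than $2$.

The coins of the unsampled link buyers are independent of the sample and the prices. So each of these buyers demands the hub independently with probability at least $1/2$. By Chernoff bounds, at least $4B$ link buyers are unsampled except with probability $e^{-B}$. In that case, more than $B$ of them demand the hub except with probability $e^{-B/4}$. Thus $\Pr[\mathcal F]\le3e^{-B/4}$ on average over the coins, and hence for some fixed outcome of the coins. ∎

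### E.2 Proof of Part (b)

We use the following reverse Chernoff bound (Klein and Young, 2015). Let $X$ be a sum of $N$ independent Bernoulli variables, each with mean at least $q$. If $q,\theta\in(0,1/2]$ and $\theta^2qN\ge3$, then
$$\Pr[X\ge(1+\theta)qN]\ge e^{-9\theta^2qN}.$$

Put $\alpha=\frac1{100}\sqrt{\ln m/B}\le\frac1{100}$. Draw the buyers independently. Each wants a uniformly random good and has a value uniform on $[1,1+\alpha]$. Assumption 1 holds almost surely.

Each good interests $4B$ market buyers on average, and at least $B$ of them except with probability $e^{-B}$. For large $m$ we have $e^{-B}\le\alpha$. The expected hindsight optimum, and hence the mean of $\mathrm{OPT}$ over populations, is therefore at least $(1-\alpha)mB$.

Condition on the prices, which are independent of the market. If $\mathbb ED_j\le(1-8\alpha)B$ for at least half of the goods, then
$$\mathbb E[V\mathbb I_{\mathcal F}]\le(1+\alpha)\sum_j\mathbb E\min\{D_j,B\}\le(1-3\alpha)mB.$$

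Otherwise, apply the reverse Chernoff bound with $qN=(1-8\alpha)B$ and $\theta=10\alpha$. Its hypotheses hold for large $m$, and $(1+\theta)qN>B$. Thus at least half of the goods overflow with probability at least $m^{-0.09}$ each. The demands are multinomial counts, so they are negatively associated (Joag-Dev and Proschan, 1983). It follows that $\Pr[\mathcal F]\le\exp(-m^{0.91}/2)\le1/2$, and
$$\mathbb E[V\mathbb I_{\mathcal F}]\le\tfrac12(1+\alpha)mB\le(1-3\alpha)mB.$$

Since $1-3\alpha\le(1-2\alpha)(1-\alpha)$, the mean of $\mathrm{Wel}-(1-2\alpha)\mathrm{OPT}$ over populations is nonpositive. Some population therefore satisfies the claim. ∎
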